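\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\err}{\mathrm{err}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\def\eop{\hfill $\Box$}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of Minimax Optimality for\\[3pt]
Data Misappropriation Detection\\[3pt] in Large Language Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Watermarks make it possible to test whether one language model was trained on the output of another. For the Gumbel-max watermark on a vocabulary of size $m$, the main theorem of Cai, Li and Zhang states that an explicit test attains the minimax error rate among all tests, up to $O(1/m)$. We give a short, self-contained proof. It replaces the large deviation calculations and the nonconvex optimization with two stochastic orderings. We obtain the partial inheritance theorem in full, with explicit constants, without its growth conditions on $m$, and with a finite-sample bound for the total error. The same argument covers complete inheritance, apart from one case in which the original statement is false without a further condition. For that case we give a counterexample and the sharp threshold for validity.
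\end{abstract}

\section{Introduction}

Text produced by one large language model (LLM) is often used to train another, sometimes without permission. A watermark makes such data misappropriation detectable, because the new model inherits some dependence between its tokens and the secret keys. For the Gumbel-max watermark \cite{Aar}, each key is a vector of $m$ uniform variables, one for each token in the vocabulary. The usual detectors keep only the coordinate of the token that was output. This raises a basic question: \emph{Can a test that sees the entire keys do better than the best test based on that one coordinate?}

The main result of Cai, Li and Zhang \cite{CLZ} is that, in the worst case, the gain in the exponential error rate is only $O(1/m)$. This is their Theorem~8 for partial inheritance and their Theorem~5 for complete inheritance. It concerns both the type II error at a fixed level and the sum of the two errors. With $1-\Delta$ denoting the bound on the next-token probabilities, it covers two regimes: $1/(1-\Delta)$ is an integer, or $m\Delta\to0$. The proof in \cite{CLZ} converts error probabilities into minimax problems for moment generating functions. It solves these by a nonconvex optimization that takes five lemmas and a Hessian computation. It then computes the large deviation rates of a Bayes test, case by case, and matches them with the rates of the proposed test.

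In this article, we compare the error probabilities directly. Beyond calculus, the argument uses only the Neyman--Pearson lemma, the weak law of large numbers, and inequalities of Markov and Chebyshev type.

First, we identify the worst case for the proposed test. The lack of memory of the exponential distribution shows which copying errors are the most harmful. A one-line bound then removes the nonconvex term. This also yields the optimal score functions of \cite[Theorems 4 and 7]{CLZ} for every $\Delta$.

Second, we compare this test with all others when $k=1/(1-\Delta)$ is an integer. The likelihood ratio of the Bayes test depends only on the rank of the selected coordinate. Once the lowest $k-1$ ranks are discarded, it is stochastically larger than the likelihood ratio of the coordinate itself. This single fact gives both optimality statements, and the $O(1/m)$ term is the discarded probability $(k-1)/m$.

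Finally, we treat the regime $m\Delta\to0$ by Markov's inequality. One case needs a correction. Under complete inheritance with a fixed type I error $\alpha$ and text length $n$, the conclusion of \cite[Theorem 5(a)]{CLZ} holds if $\liminf n\Delta^{m-1}<\log(1/\alpha)$, and fails if the inequality is reversed.

Our argument builds on earlier work in several places. The tests, the least favorable pair, the priors used for Theorems \ref{thm:main} and \ref{thm:small}, and the rank formula for the likelihood ratio come from \cite{CLZ}. That paper bounds the rank formula term by term inside moment generating functions; our contribution there is to obtain a stochastic ordering, which makes those functions unnecessary. The complete inheritance score and the convexity argument behind \eqref{eq:convex} are due to Li et al.\ \cite{Li}, who study tests based on sums of scores. The law of the selected coordinate appears in \cite{Fer,Piet}, and the conditional law of the other coordinates is a standard property of Gumbel-max sampling \cite{MTM}. Finding least favorable distributions by stochastic ordering goes back to Huber \cite{Hub}. More recently, Lattimore \cite{Lat} used permutation-invariant priors to prove nearly sharp lower bounds on the text length needed for detection, a different criterion from the exact error rate. Chai and Wang \cite{CW} showed that, for a fixed vocabulary, the full keys help in estimating the watermarked proportion of a text. Our counterexample uses the event in their Lemma~3. We know of no other proof of the optimality theorems of \cite{CLZ}.

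Section \ref{sec:setup} fixes the model, and Section \ref{sec:general} records some elementary testing bounds. Section \ref{sec:gumbel} contains the main results. Section \ref{sec:rg} adds the red-green-list watermark for completeness. All proofs are in the appendix.

\section{Problem Setup}
\label{sec:setup}

We write $[m]=\{1,\ldots,m\}$ for the vocabulary and $\one\{\cdot\}$ for an indicator. Limits are taken as the text length $n$ tends to infinity, and $m\ge2$ may depend on $n$. In the notation of \cite{CLZ}, $x=\Omega(y)$ means $x/y\to\infty$; we write such limits out.

Fix $\theta\in(1/2,1]$ and $\alpha\in(0,1)$, and let $0<\Delta\le1-1/m$. Let $\mathcal P_\Delta$ be the class of next-token distributions $\bP=(p_1,\ldots,p_m)$ with $\max_ip_i\le1-\Delta$. Let $\mathcal Q_\theta$ be the class of $m\times m$ stochastic matrices $\bQ=(q_{ij})$ with all $q_{ii}\ge\theta$. These are the classes of \cite[Section 4]{CLZ}. The case $\theta=1$ is \emph{complete inheritance}, and $\theta<1$ is \emph{partial inheritance}.

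At a step with parameters $(\bP,\bQ)$, the key $\zeta=(U_1,\ldots,U_m)$ has independent uniform $(0,1)$ entries. Put $\xi_j=-\log U_j$. The watermarked token is $W=\argmin_j\xi_j/p_j$, where $\xi_j/0=\infty$. The observed token $\omega$ satisfies
\[
\mathcal H_0:\ \PP(\omega=j\mid\zeta)=p_j,
\qquad\qquad
\mathcal H_1:\ \PP(\omega=j\mid\zeta)=q_{Wj}.
\]
The steps $t=1,\ldots,n$ are independent, with unknown parameters $(\bP_t,\bQ_t)\in\mathcal P_\Delta\times\mathcal Q_\theta$. We drop the index $t$ when discussing one step.

As in the proofs of \cite{CLZ}, a test $\psi$ is any function of $(\omega_{1:n},\zeta_{1:n})$, and we allow randomization. Let $\err_1(\psi)$, $\err_2(\psi)$ and $\err(\psi)$ be the suprema, over the parameters, of its type I error, its type II error, and their sum. For a sequence of tests, define
\[
f(\psi)=\limsup_{n\to\infty}\err_2(\psi)^{1/n},
\qquad
g(\psi)=\limsup_{n\to\infty}\err(\psi)^{1/n}.
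\]
Both lie in $[0,1]$. Let $\Psi_\alpha$ consist of the tests with $\limsup\err_1(\psi)\le\alpha$, which include all tests of exact level $\alpha$.

\section{General Bounds on Testing Errors}
\label{sec:general}

For lower bounds, we draw the pairs $(\bP_t,\bQ_t)$ independently from a prior. Let $\PP_0$ and $\PP_1$ be the resulting laws of the data under the two hypotheses, and let $\Lambda=d\PP_1/d\PP_0$. If the prior is invariant under permutations of $[m]$, then under $\PP_0$ the token is uniform and independent of the key. Hence
\begin{equation}\label{eq:L}
\Lambda=\prod_{t=1}^nL(\omega_t,\zeta_t),
\qquad
L(w,\zeta)=m\,\PP_1(\omega=w\mid\zeta).
\end{equation}
The following bounds are classical.

\begin{proposition}\label{prop:basic}
(Lower bounds). Every test $\psi$ satisfies the following.
\begin{enumerate}[(a)]
\item $\err_2(\psi)\ge x\{\PP_0(\Lambda\ge x)-\err_1(\psi)\}$ for all $x>0$.
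\item $\err(\psi)\ge\EE_0\min(1,\Lambda)$.
\item Suppose $\log\Lambda\ge-V_n$ on an event $A_n$, where $V_n\ge0$ and $\EE_0V_n=o(n)$. If $\limsup\{\PP_0(A_n)-\err_1(\psi)\}>0$, then $f(\psi)=1$.
\end{enumerate}
If $\psi$ depends only on a statistic, $\Lambda$ may be replaced by the likelihood ratio of that statistic.
\end{proposition}

Our upper bounds hold for every parameter sequence, and our lower bounds use i.i.d.\ parameters. The results are therefore the same if the worst case is taken over i.i.d.\ random parameters.

\section{Analysis of Gumbel-max Watermark}
\label{sec:gumbel}

\subsection{Optimal score function}

The statistic $Y=U_\omega$ is uniform under $\mathcal H_0$. Put $a=1-\Delta$ and $k=\lfloor1/a\rfloor$, and let
\[
\bP^*=(\underbrace{a,\ldots,a}_{k},\,1-ka,\,0,\ldots,0),
\qquad
v(r)=\sum_{i:\,p_i^*>0}r^{1/p_i^*-1},
\]
where the entry $1-ka$ is omitted if $k=m$. Let $\bQ^*$ have diagonal $\theta$, with the remaining mass $1-\theta$ in column 2 for row 1, and in column 1 for every other row. The score function $h$ of \cite{CLZ} is given by
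\[
e^{h(r)}=
\begin{cases}
\theta v(r)+(1-\theta)(1-r^{1/a-1})/\Delta, & \Delta\ge1/2,\\
2(1-\theta)+(2\theta-1)v(r), & \Delta<1/2.
\end{cases}
\]
Write $S_n=\sum_{t=1}^nh(Y_t)$ and $\mu=\EE_0h(Y)$. Let $T_\tau$ be the test that rejects when $S_n\ge\tau$.

\begin{theorem}\label{thm:score}
(Least favorable pair and optimal score). The function $h$ is strictly increasing. Under $\mathcal H_1$, every pair $(\bP,\bQ)$ satisfies $\PP(Y\le r)\le\int_0^re^{h(y)}dy$ for $0<r<1$, with equality at $(\bP^*,\bQ^*)$. Consequently, for all $n$ and $\tau$,
\begin{equation}\label{eq:exact}
\err_1(T_\tau)=\PP_0(S_n\ge\tau),
\qquad
\err_2(T_\tau)=\EE_0\big[e^{S_n}\one\{S_n<\tau\}\big].
\end{equation}
Among tests based on $Y_{1:n}$, the test $T_\tau$ minimizes $\err_2$ at its own level, and $T_0$ minimizes $\err$.
\end{theorem}

For a fixed type I error, let $\psi_1$ be the test $T_\tau$ of level exactly $\alpha$. Let $\hat\psi_1$ use instead the normal approximation $\tau=n\mu+\Phi^{-1}(1-\alpha)\{n\mathrm{Var}_0\,h(Y)\}^{1/2}$ of \cite{CLZ}. For the sum of the errors, let $\psi_2=T_\tau$, where $\tau$ is any number depending only on $(\Delta,\theta)$. This includes the threshold chosen in \cite{CLZ}.

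\subsection{Optimality for fixed $\Delta$}

\begin{theorem}\label{thm:main}
(Optimality). Suppose $k=1/(1-\Delta)$ is a fixed integer, and let $\delta=\limsup\,(k-1)/m$.
\begin{enumerate}[(a)]
\item (Fixed type I error). We have $f(\psi_1)=f(\hat\psi_1)=e^\mu$. If $m/n\to\infty$, then $\inf_{\psi\in\Psi_\alpha}f(\psi)=f(\psi_1)$. If $\theta<1$, then with no condition on $m$,
\[
0\le f(\psi_1)-\inf_{\psi\in\Psi_\alpha}f(\psi)\le\delta\log\frac{\Delta}{1-\theta}.
\]
\item (Sum of type I and type II errors). We have $0\le g(\psi_2)-\inf_\psi g(\psi)\le\delta$. More precisely, for every $n$, every $\tau$ and every test $\psi$,
\begin{equation}\label{eq:finite}
\err(\psi)\ge e^{-|\tau|}\Big(1-\frac{k-1}{m}\Big)^n\err(T_\tau).
\end{equation}
\end{enumerate}
\end{theorem}

Since $\delta=(k-1)/m$ for fixed $m$, and $\delta=0$ when $m\to\infty$, this contains the integer regime of \cite[Theorems 5 and 8]{CLZ}. Their condition $m=o(\exp\sqrt n)$ is not needed, and under partial inheritance neither is $m/n\to\infty$. The proof of \eqref{eq:finite} never evaluates the exponential rate of either side.

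\subsection{Optimality for vanishing $\Delta$}

\begin{theorem}\label{thm:small}
(Optimality). Suppose $\Delta$ depends on $n$ and $m\Delta\to0$.
\begin{enumerate}[(a)]
\item (Fixed type I error). If $\theta<1$, then $\inf_{\psi\in\Psi_\alpha}f(\psi)=f(\psi_1)=1$.
\item (Sum of type I and type II errors). For $\theta\le1$, $\inf_\psi g(\psi)=g(\psi_2)=1$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:small} give all of \cite[Theorem 8]{CLZ}, and all but one case of \cite[Theorem 5]{CLZ}. The next result treats that case and is not used elsewhere.

\begin{proposition}\label{prop:exception}
(Complete inheritance, fixed type I error). Suppose $\theta=1$ and $m\Delta\to0$, and let $\lambda=\liminf n\Delta^{m-1}$. Then $f(\psi_1)=1$, whereas
\[
\inf_{\psi\in\Psi_\alpha}f(\psi)=
\begin{cases}
1, & \lambda<\log(1/\alpha),\\
0, & \lambda>\log(1/\alpha).
\end{cases}
\]
\end{proposition}

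If $m\ge\log n$, and in particular if $m/n\to\infty$, then $\lambda=0$ and the conclusion of \cite[Theorem 5(a)]{CLZ} holds. The condition $m\Delta\to0$ alone does not suffice. For $\Delta=1/\log n$ and $m=\lceil\log\log n\rceil$ we have $\lambda=\infty$, so the gap equals 1 although $1/m\to0$. We make no claim at the boundary $\lambda=\log(1/\alpha)$.

Whenever the infimum equals 1, the test $\hat\psi_1$ loses nothing either, because $f\le1$. Moreover, $f(\hat\psi_1)=1$ for $\alpha<1/2$. Indeed, the one-sided Chebyshev inequality then keeps its level bounded away from 1, which is all that the proofs use about the threshold of $\psi_1$.

\section{Analysis of Red-green-list Watermark}
\label{sec:rg}

For the watermark of \cite{Kir}, the key is a uniformly random set of $\gamma m$ green tokens, with $\gamma\in(0,1)$ fixed. Under $\mathcal H_1$, the law of $\omega$ given the key is within total variation distance $1-\theta$ of $\bP$ conditioned on the green set. We take $\theta>\gamma$, since otherwise the hypotheses overlap. Let $C_n$ count the green tokens in the text. The following result is \cite[Theorems 11 and 14]{CLZ}. Its proof is already short there, and ours is essentially the same.

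\begin{theorem}\label{thm:rg}
(Optimality).
\begin{enumerate}[(a)]
\item Rejecting when $C_n\ge n\gamma+\Phi^{-1}(1-\alpha)\sqrt{n\gamma(1-\gamma)}$ attains $\inf_{\psi\in\Psi_\alpha}f(\psi)$.
\item Rejecting when $(\theta/\gamma)^{C_n}\{(1-\theta)/(1-\gamma)\}^{n-C_n}\ge1$, with $0^0=1$, minimizes $\err$ for every $n$.
\end{enumerate}
\end{theorem}

\begin{thebibliography}{99}

\bibitem{Aar} S. Aaronson. Watermarking of large language models. Talk at the Simons Institute for the Theory of Computing, 2023.

\bibitem{CLZ} Y. Cai, L. Li and L. Zhang. A statistical hypothesis testing framework for data misappropriation detection in large language models. arXiv:2501.02441, 2025.

\bibitem{CW} S. Chai and Q. Wang. Sample complexities of estimating Gumbel--max watermark proportions with and without reduction to pivotal statistics. arXiv:2607.00224, 2026.

\bibitem{Fer} P. Fernandez, A. Chaffin, K. Tit, V. Chappelier and T. Furon. Three bricks to consolidate watermarks for large language models. \emph{IEEE International Workshop on Information Forensics and Security}, 2023.

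\bibitem{Hub} P. J. Huber. A robust version of the probability ratio test. \emph{Annals of Mathematical Statistics}, 36:1753--1758, 1965.

\bibitem{Kir} J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers and T. Goldstein. A watermark for large language models. \emph{International Conference on Machine Learning}, 2023.

\bibitem{Lat} T. Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017, 2026.

\bibitem{Li} X. Li, F. Ruan, H. Wang, Q. Long and W. J. Su. A statistical framework of watermarks for large language models: pivot, detection efficiency and optimal rules. \emph{Annals of Statistics}, 53, 2025. arXiv:2404.01245.

\bibitem{MTM} C. J. Maddison, D. Tarlow and T. Minka. A* sampling. \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{Piet} J. Piet, C. Sitawarin, V. Fang, N. Mu and D. Wagner. Mark my words: analyzing and evaluating language model watermarks. arXiv:2312.00273, 2023.

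\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:general}}

\subsection{Proof of Proposition \ref{prop:basic}}

A supremum is at least an average over the prior. Thus $\err_1\ge\EE_0\psi$, $\err_2\ge\EE_0[(1-\psi)\Lambda]$ and $\err\ge\EE_0[\psi+(1-\psi)\Lambda]$. Parts (a) and (b) follow from the pointwise bounds
\[
(1-\psi)\Lambda\ge x\big(\one\{\Lambda\ge x\}-\psi\big),
\qquad
\psi+(1-\psi)\Lambda\ge\min(1,\Lambda).
\]
For (c), Markov's inequality gives $\PP_0(\Lambda\ge e^{-n\epsilon})\ge\PP_0(A_n)-o(1)$ for each $\epsilon>0$. So (a) yields $f(\psi)\ge e^{-\epsilon}$. The last assertion follows by treating the statistic as the data.
\eop

\section{Proofs for Section \ref{sec:gumbel}}

\subsection{Proof of Theorem \ref{thm:score}}

The $\xi_j$ are independent standard exponentials. On $\{W=i\}$, substitute $\xi_i=p_ix$ and $\xi_j=p_jx+z_j$ for $j\ne i$. The new variables range over $(0,\infty)^m$ and have density $p_ie^{-x}\prod_{j\ne i}e^{-z_j}$. Under $\mathcal H_1$ the token depends on the key only through $W$, so
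\[
-\log Y\overset{d}{=}p_\omega X+Z\,\one\{\omega\ne W\},
\]
where $X$ and $Z$ are standard exponentials, independent of each other and of $(W,\omega)$. Fix $r\in(0,1)$. For $0\le x<1$, put $\varphi(x)=xr^{1/x}$, with $\varphi(0)=0$, and
\[
G(x)=\PP(xX+Z\ge-\log r)=\frac{r-\varphi(x)}{1-x}.
\]
Then
\[
\PP(Y\le r)=\sum_{i:\,p_i>0}p_i\Big\{q_{ii}\,r^{1/p_i}+\sum_{j\ne i}q_{ij}\,G(p_j)\Big\}.
\]
By its definition, $G$ is increasing and $G\ge r\ge r^{1/p_i}$. Each row of $\bQ$ therefore contributes most when it puts mass $\theta$ on the diagonal and the rest on the likeliest other token. Relabel the tokens so that $p_1\ge p_2\ge\cdots$, and put $J(\bP)=\sum_i\varphi(p_i)$. We obtain
\begin{equation}\label{eq:F}
\PP(Y\le r)\le\theta J(\bP)+(1-\theta)\big\{p_1G(p_2)+(1-p_1)G(p_1)\big\},
\end{equation}
with equality at $\bQ^*$.

The function $\varphi$ is convex, since $\varphi''(x)=x^{-3}r^{1/x}\log^2r$. If two coordinates of $\bP$ lie in $(0,a)$, move mass from the smaller to the larger until one of them reaches $0$ or $a$. This does not decrease $J$, and finitely many such moves lead to a permutation of $\bP^*$. Hence
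\begin{equation}\label{eq:convex}
J(\bP)\le J(\bP^*)=\int_0^rv(y)\,dy.
\end{equation}

If $\Delta\ge1/2$, bound the braces in \eqref{eq:F} by $G(a)$. This gives
\[
\PP(Y\le r)\le\theta J(\bP^*)+(1-\theta)G(a).
\]
If $\Delta<1/2$, use that $p_i\le1-p_1$ for $i\ge2$, and hence $\sum_{i\ge2}\varphi(p_i)\le\varphi(1-p_1)$. The braces are at most
\[
p_1G(1-p_1)+(1-p_1)G(p_1)=2r-\varphi(1-p_1)-\varphi(p_1)\le2r-J(\bP).
\]
Since $2\theta>1$, this gives
\[
\PP(Y\le r)\le2(1-\theta)r+(2\theta-1)J(\bP^*).
\]
In each case the bound equals $\int_0^re^{h(y)}dy$. It is attained at $(\bP^*,\bQ^*)$, because $p_1^*=p_2^*=a$ in the first case and $p_2^*=1-p_1^*$ in the second.

The function $h$ is strictly increasing. This is clear for $\Delta<1/2$, and for $\Delta\ge1/2$ the coefficient of $r^{1/a-1}$ in $e^{h(r)}$ is $k\theta-(1-\theta)/\Delta\ge4\theta-2>0$. As the $Y_t$ are independent, $\PP(S_n<\tau)$ is largest when every pair is $(\bP^*,\bQ^*)$. For these parameters, $Y_{1:n}$ has likelihood ratio $e^{S_n}$. This proves \eqref{eq:exact}, and the Neyman--Pearson lemma gives the last assertion.
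\eop

\subsection{Proof of Theorem \ref{thm:main}}

Here $a=1/k$ with $2\le k\le m$. Put $c=(1-\theta)/\Delta\in[0,1)$, $M=m-k+1$ and $\kappa=M/m$. The score simplifies to
\[
e^{h(r)}=c+(1-c)kr^{k-1}.
\]
We use the following prior. Let $\bP$ be uniform on a uniformly random $k$-subset $D$ of $[m]$. Let $\bQ$ keep $W$ with probability $1-c$, and otherwise draw a uniform token from $D$. Then $q_{ii}=1-c+c/k=\theta$ for $i\in D$. The rows $i\notin D$ are never used, and we set $q_{ii}=1$ there.

\begin{lemma}\label{lem:rank}
For this prior, there is an event of $\PP_0$-probability $\kappa$, determined by one step, given which $L$ is stochastically at least as large as $e^{h(U)}$, with $U$ uniform on $(0,1)$. Consequently,
\begin{equation}\label{eq:dom}
\PP_0(\Lambda\ge x)\ge\kappa^n\,\PP_0(e^{S_n}\ge x)\qquad\text{for all }x>0.
\end{equation}
\end{lemma}

\begin{proof}
Let $R$ be the rank of $U_\omega$ among $U_1,\ldots,U_m$, counted from the smallest. The token $W$ has the largest key entry in $D$, and $\omega$ has the largest key entry in exactly $\binom{R-1}{k-1}$ of the $k$-subsets. On the event $\{R\ge k\}$, formula \eqref{eq:L} therefore gives
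\[
L=c+(1-c)\,m\,\frac{\binom{R-1}{k-1}}{\binom mk}
=c+(1-c)\,k\prod_{i=1}^{k-1}\frac{R-i}{m-i}
\ \ge\ \exp h\Big(\frac{R-k+1}{M}\Big),
\]
because the last factor of the product is the smallest. Under $\PP_0$, the rank is uniform on $[m]$, so this event has probability $\kappa$. Given the event, $(R-k+1)/M$ has the law of $\lceil MU\rceil/M$, which is at least $U$. This proves the first claim. Restricting to the event at all $n$ independent steps gives \eqref{eq:dom}.
\end{proof}

\noindent\textbf{Part (b).} By \eqref{eq:exact},
\[
\err(T_\tau)=\EE_0\big[\one\{S_n\ge\tau\}+e^{S_n}\one\{S_n<\tau\}\big]\le e^{|\tau|}\,\EE_0\min(1,e^{S_n}).
\]
Proposition \ref{prop:basic}(b), followed by \eqref{eq:dom} integrated over $0<x<1$, gives
\[
\err(\psi)\ge\EE_0\min(1,\Lambda)\ge\kappa^n\,\EE_0\min(1,e^{S_n}).
\]
These two bounds prove \eqref{eq:finite}. Taking $n$th roots gives $g(\psi)\ge(1-\delta)g(\psi_2)\ge g(\psi_2)-\delta$.

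\medskip
\noindent\textbf{Part (a).} Since $|h(r)|=O(1+|\log r|)$, the score has finite variance under $\PP_0$, and $S_n/n\to\mu$ in probability. The thresholds of $\psi_1$ and $\hat\psi_1$ are thus $n\mu+o(n)$. By \eqref{eq:exact} we have $\err_2(T_\tau)\le e^\tau$, so both tests have $f\le e^\mu$. Both lie in $\Psi_\alpha$, the second by the central limit theorem. Proposition \ref{prop:basic}(a) for the statistic $Y_{1:n}$, with likelihood ratio $e^{S_n}$ and $x=e^{n(\mu-\epsilon)}$, shows that both have $f\ge e^{\mu-\epsilon}$ for every $\epsilon>0$. Hence $f(\psi_1)=f(\hat\psi_1)=e^\mu$.

Now let $\psi\in\Psi_\alpha$ be arbitrary. If $m/n\to\infty$, then $\kappa^n\to1$, and \eqref{eq:dom} gives $\PP_0(\Lambda\ge e^{n(\mu-\epsilon)})\to1$ for every $\epsilon>0$. Proposition \ref{prop:basic}(a) yields $f(\psi)\ge e^\mu$.

If $\theta<1$, then $0<c\le L\le k$ for every $m$. Also $\mu\le0$ by Jensen's inequality, so Lemma \ref{lem:rank} gives $\EE_0\log L\ge\mu+(1-\kappa)\log c$. By Chebyshev's inequality, $\PP_0(\Lambda\ge e^{n(\mu+\delta\log c-\epsilon)})\to1$. Proposition \ref{prop:basic}(a) yields $f(\psi)\ge e^\mu c^\delta\ge e^\mu-\delta\log(1/c)$.
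\eop

\subsection{Proof of Theorem \ref{thm:small}}
\label{app:small}

Take $n$ so large that $m\Delta<1$. Let $\bP$ put masses $1-\Delta$ and $\Delta$ on a uniformly random ordered pair of distinct tokens. Let $\bQ$ keep $W$ with probability $\theta$, and otherwise draw a uniform token from $[m]$. Put
\[
\rho=\frac{\Delta}{1-\Delta},
\qquad
B=\#\{j\ne\omega:\ \xi_j\le\rho\,\xi_\omega\}.
\]
Then $\EE_0B=(m-1)\Delta$. The ordered pair $(\omega,j)$ selects $\omega$ whenever $\xi_j>\rho\,\xi_\omega$, so \eqref{eq:L} gives
\begin{equation}\label{eq:pair}
L\ge1-\theta+\theta\Big(1-\frac{B}{m-1}\Big).
\end{equation}
In particular, $L\ge1$ when $B=0$, which has probability at least $1-m\Delta$. By Proposition \ref{prop:basic}(b), every test has $\err(\psi)\ge(1-m\Delta)^n$. This proves (b).

If $\theta<1$, then \eqref{eq:pair} also gives $L\ge(1-\theta)^B$. Proposition \ref{prop:basic}(c), with $A_n$ the whole space and $V_n=-\log(1-\theta)\sum_tB_t$, proves (a).
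\eop

\subsection{Proof of Proposition \ref{prop:exception}}

We keep the notation of Appendix \ref{app:small}. Since $e^{h(r)}\ge r^\rho$, Proposition \ref{prop:basic}(c) applies to the statistic $Y_{1:n}$ with $V_n=-\rho\sum_t\log Y_t$. It gives $f(\psi_1)=1$.

Put $x_j=\xi_j/(\rho\,\xi_\omega)$ and $s=\sum_{j\ne\omega}x_j$. For $u\ge1$, integrating out $\xi_\omega$ gives
\begin{equation}\label{eq:s}
\PP_0(s<u)=\Big(\frac{\rho u}{1+\rho u}\Big)^{m-1}\le(u\Delta)^{m-1},
\end{equation}
with equality at $u=1$. The event $\{s<1\}$ is the one used in \cite{CW}.

\medskip
\noindent\textbf{Case 1}: $\lambda>\log(1/\alpha)$. Under $\mathcal H_1$ we have $\xi_j\ge p_j\xi_\omega/p_\omega$ for all $j$. Summing over $j\ne\omega$ and using $p_\omega\le1-\Delta$ gives $s\ge1$. The test that rejects when $s_t\ge1$ for all $t$ thus has type II error zero. Its type I error is $(1-\Delta^{m-1})^n$, which is at most $\alpha$ for large $n$.

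\medskip
\noindent\textbf{Case 2}: $\lambda<\log(1/\alpha)$. Choose an integer $K\ge1$ with $e^{1/K}\lambda<\log(1/\alpha)$. Put $N=Km^2$ and $u=1+m/N$, and let $A_n$ be the event that $s_t\ge u$ for all $t$. Since $u^{m-1}\le e^{1/K}$, the bound \eqref{eq:s} gives $\limsup\PP_0(A_n)>\alpha$.

Mix the prior of Appendix \ref{app:small}, with equal weights, with a second prior. The second prior gives mass $1-\Delta$ to a uniform token, and assigns each of $N$ pieces of mass $\Delta/N$ independently and uniformly to the other tokens. When $\omega$ is the heavy token, it is selected if each $j\ne\omega$ receives fewer than $Nx_j$ pieces. Every assignment has this property if $B=0$. At least one has it if $s\ge u$, because $\sum_{j\ne\omega}(\lceil Nx_j\rceil-1)\ge Ns-m\ge N$. Together with \eqref{eq:pair}, this shows that on $\{s\ge u\}$,
\[
L\ge
\begin{cases}
1, & B=0,\\
1/\{2(B+1)\}, & 0<B<m-1,\\
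m^{-N}/2, & B=m-1.
\end{cases}
\]
Hence $-\log L\le B\log4+N(\log m)\one\{B=m-1\}$ on that event. The right side has mean $o(1)$ under $\PP_0$. Indeed, $\EE_0B\to0$, and for large $n$,
\[
\PP_0(B=m-1)\le\EE_0(\rho\,\xi_\omega)^{m-1}\le(m\rho)^{m-1}\le2^{2-m}\,m\rho,
\]
where $m\rho\to0$ and $2^{-m}N\log m$ is bounded. Summing over $t$ and applying Proposition \ref{prop:basic}(c) gives $f(\psi)=1$ for every $\psi\in\Psi_\alpha$.
\eop

\section{Proofs for Section \ref{sec:rg}}

\subsection{Proof of Theorem \ref{thm:rg}}

A token is green with probability $\gamma$ under $\mathcal H_0$, and with probability at least $\theta$ under $\mathcal H_1$. Equality holds when $\bP$ is uniform and $\omega$ is a uniform green token with probability $\theta$ and a uniform red token otherwise. Both tests reject for large $C_n$, so this is their worst case. For these parameters, the likelihood ratio $\Lambda$ of the full data is the expression in (b). Thus (b) follows from the Neyman--Pearson lemma.

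The test in (a) lies in $\Psi_\alpha$ by the central limit theorem. If $\theta=1$, its type II error is zero for large $n$. If $\theta<1$, then $n^{-1}\log\Lambda$ is an increasing affine function of $C_n/n$; let $\nu$ be its value at $\gamma$. On the acceptance region $\Lambda\le e^{n\nu+o(n)}$, so the test has $f\le e^\nu$. The law of large numbers and Proposition \ref{prop:basic}(a) give $f(\psi)\ge e^\nu$ for every $\psi\in\Psi_\alpha$.
\eop

\end{document}
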